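\documentclass[a4paper,11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bj}{\boldsymbol{j}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator{\Bin}{Bin}

\title{Principal stratification with repeated continuous treatments:\\ $k$ random doses identify dissociative effects\\ as well as $k^2$ fixed doses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a continuous treatment, a principal stratum is an entire treatment-mediator trajectory, and no finite number of visits reveals it. We determine how much a panel of $k$ visits per unit says about principal causal effects, assuming neither principal ignorability nor a model for the dependence among potential mediators, and leaving the outcome model nonparametric. For trajectories of H\"older smoothness $\alpha$ there are four main results: 1) the largest width of the identified set has exact order $k^{-2\alpha}$ for dissociative and associative strata, and $k^{-\alpha-1}$ for strata defined by the average mediator, whereas the best schedule of $k$ common doses gives $k^{-\alpha}$, 2) these orders survive unmeasured unit-level confounding and mediator noise of unknown distribution, and they do not improve when the law of the trajectories is known, 3) with $n$ units and a noise-free mediator, the minimax risk for dissociative effects over all adaptive experiments is of order $n^{-1/2}+\{k\min(k,\log n)\}^{-\alpha}$, and 4) when $\alpha\le1$, $k\le n^{1/4}$ and outcome curves are also smooth, an order-statistic estimator attains this risk in a confounded observational panel.
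\end{abstract}

\section{Introduction and background}

Principal stratification \citep{frangakis2002} compares potential outcomes among units whose mediator would respond to treatment in the same way. An effect among units whose mediator barely responds is called dissociative, and is evidence of a pathway that bypasses the mediator. An effect among the remaining units is called associative. Because strata are latent, these effects are not identified even in randomized experiments. For binary treatments and continuous mediators, identification typically combines a known copula for the potential mediators with principal ignorability or an auxiliary variable \citep{jiang2021,lu2023}. Partial identification without principal ignorability is studied by \citet{wu2024} and \citet{chen2026}.

\citet{antonelli2023} extended the framework to continuous treatments. They group units by the range or the mean of the treatment-mediator trajectory. They identify the resulting effects under unconfoundedness and a Gaussian process model, together with either principal ignorability and a known kernel, or a parametric outcome model. They close by suggesting that repeated observation of each unit might weaken the assumptions on confounding and principal ignorability. For a binary treatment and stable units this would be immediate, since one visit under each treatment reveals the stratum. For a continuous treatment it is not, since $k$ visits leave almost all of the trajectory unseen.

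Existing panel results address other targets. In nonseparable models, \citet{chernozhukov2013} bound average and quantile effects of discrete treatments, and \citet{chernozhukov2026} estimate average effects by series approximation as the panel grows. \citet{arellano2012} and \citet{botosaru2026} recover the distribution of finitely many random coefficients. In functional data analysis, \citet{cai2011} compare common and independent designs for estimating a mean curve. Principal stratum membership is instead a discontinuous function of an infinite-dimensional random curve. We are not aware of earlier sharp rates for the associated causal effects.

Our tools have close antecedents elsewhere. Chebyshev polynomials approximate the probability of a union of about $k^2$ events from their $k$-fold intersections \citep{linial1990,nisan1994}. The dual statement, about distributions with equal or nearly equal $k$-dimensional marginals, is developed by \citet{bogdanov2016} and \citet{bogdanov2017}. Related arguments give logarithmic gains in estimating unseen species \citep{orlitsky2016,wuyang2019}. \citet{tian2017} and \citet{vinayak2019} obtain the rates $1/k$ and $(k\log n)^{-1/2}$ for learning a population of binomial parameters, and our result for the mean is an analogue of theirs for curves. The exponent $\alpha+1$ also governs quantum integration \citep{novak2001}, where the same reduction to an interpolation residual is used. The common source is that $k$ visits and $k$ quantum queries both give access to polynomials of degree proportional to $k$ \citep{beals2001}.

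This manuscript answers the panel question, up to constants, for both kinds of strata used by \citet{antonelli2023}. No finite panel guarantees point identification, but the identified set for a dissociative effect shrinks at the square of the rate at which an individual trajectory can be recovered. Obtaining this at every smoothness level, without logarithmic losses, requires a multiscale design and a way to handle the maximum and minimum jointly. We then show that unit-level confounding costs only a constant factor in the number of visits. Lastly, we find the minimax risk of noise-free experiments for all $n$ and $k$.

\section{Principal stratification framework with repeated continuous treatments}

We observe $n$ independent units at visits $j=1,\dots,k$, and suppress the unit index. At visit $j$, a unit has potential mediator $S_j(t)$ and potential outcome $Y_j(t)\in[0,1]$ under dose $t\in[0,1]$. This notation excludes interference and carryover. We observe the dose $T_j$, the mediator $M_j=S_j(T_j)$, and the outcome $Y_j=Y_j(T_j)$. Let $U$ collect all time-invariant characteristics of the unit. It is unobserved and may be infinite-dimensional.

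For $\alpha>0$ put $d=\lceil\alpha\rceil$. The H\"older ball $\mathcal H$ consists of the functions $s$ on $[0,1]$ with $d-1$ derivatives such that $\sup|s|\le L$ and $|s^{(d-1)}(t)-s^{(d-1)}(u)|\le L|t-u|^{\alpha-d+1}$.

\subsection{Principal strata and causal estimands}

Repeated visits are informative only if they concern the same stratum.

\begin{assumption}\label{ass:stable} (Stable trajectories).
The state $U$ determines a trajectory $\bS=\{S(t)\}_{t\in[0,1]}\in\mathcal H$ and a continuous function $y$ such that
$$S_j(t)=S(t)+e_j,\qquad E[Y_j(t)\mid U]=y(t).$$
Each shock $e_j$ is independent of $U$. Its law is unknown and may depend on $j$, and $E[e_1]=0$.
\end{assumption}

The shocks can represent measurement error, transient fluctuations, or period effects, and $e_j$ may be associated with $Y_j$. The joint law of $(\bS,y)$ is unrestricted, so principal ignorability can fail in any manner. Following \citet{antonelli2023}, we fix a dose $t_0$ and a threshold $b>0$, and study
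$$\theta=E[Y_j(t_0)\mid g(\bS)\le b]=\frac{E[y(t_0)I]}{E[I]},\qquad I=1\{g(\bS)\le b\},$$
where $g$ is either $\range(\bS)=\max_tS(t)-\min_tS(t)$ or $\mean(\bS)=\int_0^1S(t)\,dt$. As $t_0$ varies, the first choice gives the exposure-response curve of the dissociative stratum.

\subsection{Assumptions and identification}

We allow the doses to depend on $U$, and hence on the potential mediators and outcomes.

\begin{assumption}\label{ass:assign} (Latent unconfoundedness and overlap).
Given $U$, the doses $T_1,\dots,T_k$ and the pairs $(e_1,Y_1(\cdot)),\dots,(e_k,Y_k(\cdot))$ are mutually independent. The unknown density of $T_j$ given $U$ satisfies $f_-\le f_j(t\mid U)\le f_+$, where $0<f_-\le1\le f_+<\infty$.
\end{assumption}

The last assumption prevents units from piling up on the boundary of the stratum. Its second part holds whenever $g(\bS)$ has a bounded density.

\begin{assumption}\label{ass:margin} (Stratum size and margin).
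$E[I]\ge p_0>0$, and $P(|g(\bS)-b|\le u)\le Du$ for all $u>0$.
\end{assumption}

The identified set consists of the values of $\theta$ in all models that satisfy Assumptions \ref{ass:stable}--\ref{ass:margin} and produce a given law of $(T_j,M_j,Y_j)_{j\le k}$. Let $\omega_k(g)$ be the supremum of its diameter over observed laws.

Throughout, $c,C,K$ are positive constants that depend only on $(\alpha,L,b,D,p_0,f_-,f_+)$ and may change between lines. The symbol $\asymp$ denotes equality up to such constants. Our upper bounds hold for all values of these parameters. Our lower bounds require that the model not be too small, namely $p_0\le1/4$, $D\ge2/b$, and $L\ge C_\alpha b$ for a constant $C_\alpha$ depending only on $\alpha$. We assume this from now on.

\section{Partial identification without principal ignorability}

\subsection{The width of the identified set}

We begin with the main result.

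\begin{theorem}\label{thm:width} (Width of the identified set).
Under Assumptions \ref{ass:stable}--\ref{ass:margin}, for every $\alpha>0$ and all $k\ge1$,
$$\omega_k(\range)\asymp k^{-2\alpha},\qquad \omega_k(\mean)\asymp k^{-\alpha-1}.$$
Each lower bound is attained by two models with independent uniformly randomized doses, no shocks, and the same law of $\bS$.
\end{theorem}

The upper bounds are proved in Appendix B and the lower bounds in Appendix C. In the worst case, randomizing the doses, removing the noise, and revealing the entire joint law of the potential mediators together improve the width by at most a constant factor. In the two least favorable models, the observed outcomes are independent of all observed doses and mediators. The data then give no sign that principal ignorability fails.

The order $k^{-2\alpha}$ is much finer than what can be learned about one unit. A bump with height of order $k^{-\alpha}$, placed at random in one of $2k$ cells, escapes any $k$ visits with probability at least one half. Theorem \ref{thm:minimax} below shows that $k^{-\alpha}$ is also the limit when all units receive the same doses. For identifying dissociative effects, a noisy and confounded panel with $k$ visits is therefore as good as a noise-free experiment with about $k^2$ common doses.

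The same orders hold for the associative stratum $\{g(\bS)>b\}$ and for contrasts between two fixed doses. The upper bound for the range also covers the exactly dissociative stratum $\{\range(\bS)=0\}$, provided $P(0<\range(\bS)\le u)\le Du$. Appendix D gives the small changes needed.

\subsection{Replacing stratum membership by signed weights}

To see where the gain comes from, take $\alpha\le1$ and uniform doses, and ask whether $\max_tS(t)\le b$. Let $\lambda$ be the fraction of doses at which $S(t)>b$. If the maximum exceeds $b$ by $\Delta$, then $\lambda$ is at least of order $\Delta^{1/\alpha}$. The probability of seeing no exceedance is $(1-\lambda)^k$, which stays near one until $\lambda$ is of order $1/k$. However, every polynomial of degree $k$ in $\lambda$ has an unbiased estimator, and a bounded polynomial can fall from one to nearly zero over a distance of order $1/k^2$. The next lemma gives a form of this idea that can be applied to the maximum and minimum together.

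Let $q=4d$. For integers $r,B\ge1$, write $R=(q+1)r$ and $N=Br^2$.

\begin{lemma}\label{lem:order}
There are numbers $c_1,\dots,c_R$, depending only on $q$ and $r$, with $\sum_jc_j=1$ and $\sum_j|c_j|\le K^r$, that have the following property. Let $X$ be any real random variable. Let $V_{(1)}\le\dots\le V_{(R)}$ be the ordered minima of $R$ blocks, each consisting of $B$ copies of $X$, with all copies independent. Then $\sum_jc_j\,\mathrm{Law}(V_{(j)})$ is the law of a random variable $V^*$, and
$$P(V^*>x)\le C\{N\,P(X\le x)\}^{-q}\qquad\text{for all }x.$$
Here $C$ and $K$ depend only on $q$.
\end{lemma}

With $B=1$, a signed combination of $R$ order statistics thus behaves in expectation like the minimum of a sample with size of order $R^2$. Larger blocks give up some of this gain in return for smaller coefficients. Define
$$\delta=N^{-\alpha}\ \text{ for the range},\qquad \delta=(Br)^{-\alpha}N^{-1/2}\ \text{ for the mean}.$$

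\begin{proposition}\label{prop:weights}
Suppose that $\bS\in\mathcal H$ and Assumption \ref{ass:margin} holds. There is a random list of at most $C_0rB$ doses, drawn independently of the unit, and a weight $W$, computed from the values of $\bS$ at those doses and external randomization, such that
$$|W|\le K^r,\qquad E\big|E[W\mid\bS]-I\big|\le C\delta,\qquad E[(W-I)^2]\le K^rB^{-\alpha}.$$
The constant $C_0$ depends only on $\alpha$. The design and the weight do not depend on the law of $\bS$.
\end{proposition}

Both results are proved in Appendix A. Since $W$ is nearly unbiased for $I$ given the whole trajectory, it can be multiplied by an outcome whose dependence on that trajectory is arbitrary. This is why no outcome model is needed.

\subsection{Unmeasured confounding and mediator noise}

Proposition \ref{prop:weights} requires exact mediator values at doses of our choosing. The following lemma shows that an observational panel supplies their joint distribution up to an exponentially small error. Put $\kappa=f_-/f_+$.

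\begin{lemma}\label{lem:confound}
Let two models, with expectations $E$ and $E'$, satisfy Assumptions \ref{ass:stable} and \ref{ass:assign} and have the same observed law. For $1\le m<k$, any doses $t_1,\dots,t_m$, and any bounded measurable $F$,
$$\big|E[y(t_0)F(S(t_1),\dots,S(t_m))]-E'[y(t_0)F(S(t_1),\dots,S(t_m))]\big|\le2\sup|F|\;P\{\Bin(k,\kappa)\le m\}.$$
The same bound holds with $y(t_0)$ replaced by $1$.
\end{lemma}

The proof, in Appendix B, imitates an experimenter who requests a dose repeatedly until the unit takes it. Each request succeeds with an unknown, unit-specific probability of at least $\kappa$. Almost every unit completes the list of requests, so almost no selection bias remains.

\section{Estimation of principal causal effects}

The weights are large, so the resolution in Theorem \ref{thm:width} is costly in sample size. We now determine this cost when the mediator is free of shocks. Let $n\ge3$ and $k_n=\min(k,\log n)$.

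\subsection{Designed experiments}

Suppose an experimenter assigns the doses, in place of Assumption \ref{ass:assign}. Each dose may depend on external randomization and on all data collected so far from any unit. Define
$$\mathcal R_{n,k}(g)=\inf_{\text{design},\,\widehat\theta}\ \sup\ E|\widehat\theta-\theta|,$$
where the supremum is over populations satisfying Assumptions \ref{ass:stable} and \ref{ass:margin} with $e_j=0$.

\begin{theorem}\label{thm:minimax} (Minimax risk).
For every $\alpha>0$, all $n\ge3$ and all $k\ge1$,
$$\mathcal R_{n,k}(\range)\asymp n^{-1/2}+(kk_n)^{-\alpha},\qquad
\mathcal R_{n,k}(\mean)\asymp n^{-1/2}+k^{-\alpha}(kk_n)^{-1/2}.$$
Nonadaptive randomized designs attain both rates. If all units must receive the same prespecified $k$ doses, both risks are instead of order $n^{-1/2}+k^{-\alpha}$. Every such schedule admits two observationally equivalent populations whose values of $\theta$ differ by at least $ck^{-\alpha}$.
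\end{theorem}

The proof is in Appendices B and C. The estimator is a weighted mean of outcomes observed at dose $t_0$, with the weights of Proposition \ref{prop:weights}. For the range, $k$ randomized visits do the work of $k\min(k,\log n)$ scheduled visits, so the full quadratic gain requires $\log n$ to be at least of order $k$. Root-$n$ estimation is possible exactly when $k$ is at least of order $n^{1/(2\alpha)}/\log n$ for the range, or $(n/\log n)^{1/(2\alpha+1)}$ for the mean.

\subsection{Observational panels}

When $\alpha\le1$, the range requires no control over the doses. Take $q=4$, $R=5r$ and $B=\lfloor k/(3R)\rfloor$. Divide the first $3RB$ visits of each unit into three groups, each with $R$ blocks of $B$ visits. Let $V_{(j)}$ be the ordered block minima of the mediator in the first group, and $V'_{(j)}$ those of the negated mediator in the second. In each block of the third group, keep the visit whose dose is nearest to $t_0$. Let $Y_{[1]},\dots,Y_{[R]}$ be the outcomes of these visits, in increasing order of distance from $t_0$. Set
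\begin{equation}\label{eq:W}
W=\sum_{i,j=1}^Rc_ic_j\,1\{-V_{(i)}-V'_{(j)}\le b\},\qquad \widetilde Y=\sum_{j=1}^Rc_jY_{[j]}.
\end{equation}
Let $\widehat\theta$ be the ratio of the sample means of $\widetilde YW$ and $W$, truncated to $[0,1]$. Set $\widehat\theta=0$ if $B=0$ or the denominator vanishes.

\begin{theorem}\label{thm:obs} (Optimal estimation under unmeasured confounding).
Let $g=\range$, $\alpha\le1$ and $k\le n^{1/4}$. Consider the models satisfying Assumptions \ref{ass:stable}--\ref{ass:margin} in which $e_j=0$, $f_j(\cdot\mid U)$ does not depend on $j$, and $|y(t)-y(u)|\le L|t-u|^\alpha$. The minimax risk over these models is of order $(kk_n)^{-\alpha}$. It is attained by $\widehat\theta$ with $r=\max(1,\lfloor c_*k_n\rfloor)$, for an absolute constant $c_*>0$.
\end{theorem}

The proof is again in Appendices B and C. This estimator uses no propensity score and no knowledge of $\alpha$, $L$, $D$ or $f_\pm$. It nevertheless matches the rate of the best adaptive experiment.

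\section{Discussion}

Repeated measurement can substitute for principal ignorability, for a model of the dependence among potential mediators, and for measurement of unit-level confounders. Some ambiguity remains for every finite $k$, and we have found its exact order. The results also bear on design: giving every unit the same grid of doses is suboptimal for learning about mechanisms, and varying the doses across units removes this loss.

The results have three main limitations. First, they give orders in the worst case, so particular populations may have much smaller identified sets, and we have not optimized constants. Second, they rely on stable trajectories and on the absence of carryover and of feedback into later doses. Third, Theorem \ref{thm:width} allows mediator shocks, but Theorems \ref{thm:minimax} and \ref{thm:obs} do not. With shocks, estimation involves deconvolution, and we have not determined its minimax rate.

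\appendix

\section{Construction of the weights}

\subsection{Two polynomial densities and the proof of Lemma \ref{lem:order}}

Let $\mathsf T_r$ be the Chebyshev polynomial of degree $r$, and consider the Fej\'er polynomial
$$\phi(u)=\frac{1-\mathsf T_r(1-2u)}{2r^2u}=\frac{\sin^2(r\vartheta)}{r^2\sin^2\vartheta},\qquad u=\sin^2\vartheta,\quad 0\le\vartheta\le\pi/2.$$
It has degree $r-1$ and satisfies $0\le\phi(u)\le\min\{1,(r^2u)^{-1}\}$. If $u\le r^{-2}$, then $r\vartheta\le\pi/2$, so $\phi(u)\ge4/\pi^2$. Define probability densities on $[0,1]$ by
$$w(u)\propto\phi(u)^{q+1},\qquad w^\circ(u)\propto\phi\big((2u-1)^2\big)^2.$$
Both have degree below $R$. Their normalizing integrals are at least $c/r^2$ and $c/r$, respectively. Hence $w(u)\le Cr^{-2q}u^{-q-1}$ and, using $\phi^2\le\phi^{3/2}$, $w^\circ(u)\le Cr^{-2}|2u-1|^{-3}$. Integrating, and using $1-v^q\le q(1-v)$ and $1-v^2\le2(1-v)$, gives
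\begin{equation}\label{eq:tails}
\int_v^1w\le C\frac{1-v}{(r^2v)^q},\qquad \int_{|2u-1|>v}w^\circ\le C\frac{1-v}{(rv)^2},\qquad 0<v\le1.
\end{equation}

Let $\beta_j$ be the $\mathrm{Beta}(j,R-j+1)$ density. The functions $\beta_1,\dots,\beta_R$ form a basis for the polynomials of degree below $R$, so we can write $w=\sum_jc_j\beta_j$ and $w^\circ=\sum_jc_j^\circ\beta_j$. Both sets of coefficients sum to one. Since $\int_0^v\beta_j=P\{\Bin(R,v)\ge j\}$,
\begin{equation}\label{eq:bern}
\sum_jc_jP\{\Bin(R,v)\ge j\}=\int_0^vw,\qquad \sum_jc^\circ_jP\{\Bin(R,v)\ge j\}=\int_0^vw^\circ.
\end{equation}

To bound the coefficients, let $\|\cdot\|_1$ denote the sum of the absolute monomial coefficients of a polynomial. This norm is submultiplicative. Expanding $u^i=u^i\{u+(1-u)\}^{R-1-i}$ shows that $u^i$ has nonnegative coordinates in the basis $(\beta_j)$, and they sum to $\int_0^1u^i\,du\le1$. Therefore $\sum|c_j|\le\|w\|_1$ and $\sum|c_j^\circ|\le\|w^\circ\|_1$. All roots of $\mathsf T_r(1-2u)$ are positive, so its coefficients alternate in sign and its norm is $\mathsf T_r(3)\le6^r$. It follows that $\|\phi\|_1\le6^r$, that $\|w\|_1\le Cr^26^{r(q+1)}$, and that $\|w^\circ\|_1\le Cr\,54^{2r}$. Both of the last two bounds are at most $K^r$.

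Now put $\lambda=P(X\le x)$. A block minimum has distribution function $F(x)=1-(1-\lambda)^B\ge1-e^{-B\lambda}$. By \eqref{eq:bern},
$$\sum_jc_jP(V_{(j)}\le x)=\int_0^{F(x)}w,$$
which is a distribution function because $w$ is a density. By \eqref{eq:tails},
$$P(V^*>x)\le Cr^{-2q}e^{-B\lambda}(1-e^{-B\lambda})^{-q}\le C(r^2B\lambda)^{-q},$$
since $z^qe^{-z}(1-e^{-z})^{-q}$ is bounded on $(0,\infty)$. \qed

\subsection{Proof of Proposition \ref{prop:weights} for the range}

We first record two facts used for both functionals. Write $\Delta=|g(\bS)-b|$. Assumption \ref{ass:margin} gives
\begin{equation}\label{eq:margin}
E\min\{1,(\delta/\Delta)^2\}=\int_0^1P(\Delta\le\delta v^{-1/2})\,dv\le2D\delta.
\end{equation}
Next, on a cell of length $h$, interpolate $S$ by a polynomial of degree $d-1$ at the midpoints of $d$ equal subcells. The Taylor remainder on the cell is at most $Lh^\alpha$, and the norm of the interpolation operator depends only on $d$. The interpolation error is therefore at most $\Lambda h^\alpha$, for a constant $\Lambda=\Lambda(\alpha,L)$ that we take to be at least $\max(L,1)$.

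A \emph{probe} uses $d$ doses and is defined as follows. Draw a level $\ell\in\{0,1,\dots\}$ with probability $2^{-\ell-1}$. Divide $[0,1]$ into $N_\ell=\lceil N4^{-\ell}\rceil$ equal closed cells, and choose one uniformly. Interpolate $S$ on that cell, and let $X$ be the minimum of the interpolant over the cell plus $\Lambda N_\ell^{-\alpha}$. Then $X\ge\min S$ always, and $X\le\min S+2\Lambda N_\ell^{-\alpha}$ if the cell contains a minimizer of $S$.

For $2\Lambda\delta\le x\le2\Lambda$, let $\ell\ge0$ be the largest integer with $4^{\ell\alpha}\le x/(2\Lambda\delta)$. Then $2\Lambda N_\ell^{-\alpha}\le x$. Also $4^\ell\le N$, so $N_\ell\le2N4^{-\ell}$. Considering this level alone gives
\begin{equation}\label{eq:probe}
P(X\le\min S+x\mid\bS)\ge\frac{2^{-\ell-1}}{N_\ell}\ge\frac{2^\ell}{4N}\ge\frac cN\Big(\frac x\delta\Big)^{1/(2\alpha)}.
\end{equation}

Form the ordered block minima $V_{(i)}$ from $RB$ independent probes of $S$. Form $V'_{(j)}$ from $RB$ further probes of $-S$, and define $W$ by \eqref{eq:W}. This uses $2dRB$ doses, and $|W|\le(\sum|c_j|)^2\le K^r$. We always have $-V_{(i)}-V'_{(j)}\le\range(\bS)$. Thus, if $I=1$, every indicator in \eqref{eq:W} equals one and $W=1$.

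Suppose that $I=0$, so that $\range(\bS)=b+\Delta$ with $0<\Delta\le2L$. By Lemma \ref{lem:order} and the conditional independence of the two groups,
$$E[W\mid\bS]=P(-V^*-V'^*\le b\mid\bS)\in[0,1],$$
with $V^*$ and $V'^*$ conditionally independent. The event on the right requires $V^*>\min S+\Delta/3$ or $V'^*>\min(-S)+\Delta/3$. If $\Delta\ge6\Lambda\delta$, Lemma \ref{lem:order} and \eqref{eq:probe} bound its probability by
$$C(\Delta/\delta)^{-q/(2\alpha)}\le C(\delta/\Delta)^2.$$
Hence $|E[W\mid\bS]-I|\le C\min\{1,(\delta/\Delta)^2\}$ in all cases, and \eqref{eq:margin} gives the second claim.

For the third claim, when $I=0$ the event $W\ne0$ requires one of the $2R$ block minima to exceed its target, $\min S$ or $\min(-S)$, by more than $\Delta/3$. For $\Delta\ge6\Lambda\delta$, let $\lambda$ be the last expression in \eqref{eq:probe} at $x=\Delta/3$. The event then has conditional probability at most
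$$2Re^{-B\lambda}\le CR(B\lambda)^{-q}\le Cr^{2q+1}(\delta/\Delta)^2.$$
By \eqref{eq:margin}, $P(W\ne I)\le Cr^{2q+1}\delta$. Since $\delta\le B^{-\alpha}$, the claim follows after enlarging $K$. \qed

\subsection{Proof of Proposition \ref{prop:weights} for the mean}

Interpolate $S$ on each of $Br$ equal cells to obtain $\widetilde S$, with $\sup|S-\widetilde S|\le\varepsilon=\Lambda(Br)^{-\alpha}$. Put $z=\int_0^1\widetilde S-b$. If $|z|>\varepsilon$, set $W=1\{z<0\}$, which equals $I$.

Otherwise, draw a uniform dose $T$ and toss a coin with success probability
$$\frac12-\frac{z+S(T)-\widetilde S(T)}{4\varepsilon}.$$
This lies in $[0,1]$ for $\bS\in\mathcal H$, and we truncate it for other inputs. Given $\bS$, independent repetitions are Bernoulli with parameter $p=1/2-\{\mean(\bS)-b\}/(4\varepsilon)$. Take $R$ blocks of $2B-1$ coins, let $J$ count the blocks with a majority of successes, and set $W=\sum_{j\le J}c_j^\circ$. All $dBr+R(2B-1)$ doses can be drawn in advance, and $|W|\le K^r$. The event $W\ne I$ requires $\Delta\le2\varepsilon$, which has probability at most $CB^{-\alpha}$. This proves the first and third claims.

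A block has a majority of successes with probability $h=P(A\le p)$, where $A\sim\mathrm{Beta}(B,B)$. Put $x=|2p-1|=\Delta/(2\varepsilon)$, which is almost surely positive, and
$$v(x)=|2h-1|=P(|2A-1|\le x).$$
The variance of $2A-1$ is $1/(2B+1)$, so $1-v(x)\le1/(2Bx^2)$. In particular $v(B^{-1/2})\ge1/2$. The function $v$ is concave with $v(0)=0$, so $v(x)\ge\min(\sqrt Bx,1)/2$. These bounds imply $(1-v)/v^2\le4/(Bx^2)$.

By \eqref{eq:bern}, $E[W\mid\bS]=\int_0^hw^\circ\in[0,1]$. Moreover, $h>1/2$ exactly when $\mean(\bS)<b$. Therefore \eqref{eq:tails} gives
$$|E[W\mid\bS]-I|\le\int_{|2u-1|>v}w^\circ\le\frac{C}{r^2Bx^2}\le C(\delta/\Delta)^2,$$
and \eqref{eq:margin} completes the proof. \qed

\section{Proofs of the upper bounds}

\subsection{Proof of Lemma \ref{lem:confound}}

We first identify the laws of the shocks. The argument is that of \citet{kotlarski1967}, applied at nearly equal doses as in \citet{evdokimov2010}. By Assumptions \ref{ass:stable} and \ref{ass:assign}, the shocks are independent of one another and of $(U,T_1,\dots,T_k)$. Let $\varphi_j$ be the characteristic function of $e_j$.

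Fix $j\ge2$ and condition on $\{T_1\le h,\,T_j\le h\}$. Along some sequence $h\to0$, the conditional law of $S(0)\in[-L,L]$ converges weakly in both models. Since $\mathcal H$ is equicontinuous, the conditional characteristic function of $(M_1,M_j)$ converges to
$$\Psi(u,v)=\zeta(u+v)\varphi_1(u)\varphi_j(v),$$
where $\zeta$ is the characteristic function of the limit law. The function $\Psi$ is common to both models. Because $E[e_1]=0$, the ratio $\partial_u\Psi(0,v)/\Psi(0,v)$ is the derivative of $\log\zeta(v)$ near zero. As $\zeta$ is entire and $\zeta(0)=1$, it is common to both models, and its zeros are isolated. Then $\Psi(u,0)$, $\Psi(0,v)$ and continuity determine $\varphi_1$ and $\varphi_j$.

Next, for $i=0,\dots,m$, choose an interval $J_i\subset[0,1]$ of length $h$ that contains $t_i$. Put
$$a_{li}=\frac{1\{T_l\in J_i\}}{f_+h},\qquad p_{li}=E[a_{li}\mid U]\in[\kappa,1].$$
For $\bj=(j_0,\dots,j_m)$ with $0=j_{-1}<j_0<\dots<j_m\le k$, define
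$$A_{\bj}=\prod_{i=0}^m\Big\{a_{j_ii}\prod_{j_{i-1}<l<j_i}(1-a_{li})\Big\},\qquad
\mu_{\bj}(F)=E\big[A_{\bj}Y_{j_0}F(S(T_{j_1}),\dots,S(T_{j_m}))\big].$$
Each $\mu_{\bj}$ is a finite signed measure on $[-L,L]^m$. The shocks $e_{j_1},\dots,e_{j_m}$ are independent of $(U,T_1,\dots,T_k,Y_{j_0})$, so the Fourier transform of $\mu_{\bj}$ satisfies
$$E\Big[A_{\bj}Y_{j_0}\exp\Big(\mathrm i\sum_{i=1}^mv_iM_{j_i}\Big)\Big]=\widehat\mu_{\bj}(v)\prod_{i=1}^m\varphi_{j_i}(v_i).$$
The left side depends only on the observed law. This determines $\widehat\mu_{\bj}$ near the origin, and hence everywhere by analyticity. Thus $\sum_{\bj}\mu_{\bj}(F)$ is the same in both models, for every $h$.

Each visit appears in at most one factor of $A_{\bj}$. Conditional independence therefore gives $\mu_{\bj}(F)=E[\pi_{\bj}G_{\bj}]$, where
\begin{align*}
\pi_{\bj}&=\prod_{i=0}^m\Big\{p_{j_ii}\prod_{j_{i-1}<l<j_i}(1-p_{li})\Big\},\\
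G_{\bj}&=E\big[y(T_{j_0})F(S(T_{j_1}),\dots,S(T_{j_m}))\ \big|\ U,\ T_{j_i}\in J_i\text{ for all }i\big].
\end{align*}
Consider $k$ trials in which trial $l$ succeeds with probability $p_{li}$ when there have been $i$ earlier successes. Then $\pi_{\bj}$ is the probability that the first $m+1$ successes occur at $j_0,\dots,j_m$. Since every $p_{li}\ge\kappa$,
$$\pi_{\bj}\ge0,\qquad 1-P\{\Bin(k,\kappa)\le m\}\le\sum_{\bj}\pi_{\bj}\le1.$$
For continuous $F$, each of the finitely many $G_{\bj}$ converges boundedly to $y(t_0)F(S(t_1),\dots,S(t_m))$ as $h\to0$. Hence, in each model,
$$\limsup_{h\to0}\Big|\sum_{\bj}\mu_{\bj}(F)-E[y(t_0)F(S(t_1),\dots,S(t_m))]\Big|\le\sup|F|\;P\{\Bin(k,\kappa)\le m\}.$$
This proves the lemma for continuous $F$. Continuous functions determine the total variation norm of a signed measure on a cube, so the bound extends to bounded measurable $F$. Omitting $Y_{j_0}$ gives the last statement. \qed

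\subsection{Upper bounds in Theorem \ref{thm:width}}

Take $B=1$ and $r=\lfloor ck\rfloor$ in Proposition \ref{prop:weights}, with $c$ so small that $C_0r\le\kappa k/2$ and $K^r\le e^{\kappa k/16}$. We may assume that $r\ge1$, since $\omega_k\le1$ handles bounded $k$. Chernoff's inequality gives $P\{\Bin(k,\kappa)\le\kappa k/2\}\le e^{-\kappa k/8}$.

Given the external randomization, $W$ is a bounded function of $\bS$ at fixed doses. Apply Lemma \ref{lem:confound} to this function and average over the randomization. For any two observationally equivalent models satisfying Assumptions \ref{ass:stable}--\ref{ass:margin}, we obtain
$$\big|E[y(t_0)I]-E'[y(t_0)I]\big|\le2C\delta+2e^{-\kappa k/16},$$
and the same bound holds for $|E[I]-E'[I]|$. The two values of $\theta$ differ by at most the sum of these differences divided by $p_0$. Finally, $\delta\asymp k^{-2\alpha}$ for the range and $\delta\asymp k^{-\alpha-1}$ for the mean. \qed

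\subsection{Upper bounds in Theorem \ref{thm:minimax}}

Write $a=E[y(t_0)I]$ and $\pi=E[I]$. Given estimates $\widehat a$ and $\widehat\pi$, their truncated ratio $\widehat\theta$ minimizes $|\widehat a-x\widehat\pi|$ over $x\in[0,1]$. Comparing with $x=\theta$ and using the triangle inequality gives
\begin{equation}\label{eq:ratio}
p_0|\widehat\theta-\theta|\le|\widehat\theta\pi-a|\le2|\widehat a-a|+2|\widehat\pi-\pi|.
\end{equation}

We may again assume that $k$ exceeds a constant. Take $r=\max(1,\lfloor ck_n\rfloor)$ and $B=\lfloor(k-1)/(C_0r)\rfloor$. For small $c$ we have $r\asymp k_n$ and $B\asymp k/r$. Hence $\delta\asymp(kk_n)^{-\alpha}$ for the range and $\delta\asymp k^{-\alpha}(kk_n)^{-1/2}$ for the mean. Give dose $t_0$ at the first visit, and use the other visits to compute $W$, randomizing independently across units. Let $\widehat a$ and $\widehat\pi$ be the sample means of $Y_1W$ and $W$. Both have bias at most $C\delta$.

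Put $\eta=\alpha/(5\alpha+2)$, and take $c$ small enough that $K^rr^\alpha\le Cn^\eta$. Proposition \ref{prop:weights} then gives $E[W^2]\le2+Cn^\eta k^{-\alpha}$. If $k^\alpha\ge n^\eta$, both standard deviations are at most $Cn^{-1/2}$. Otherwise they are at most
$$Cn^{(\eta-1)/2}=Cn^{-\eta(2\alpha+1)/\alpha}\le Ck^{-2\alpha-1}\le C\delta.$$
By \eqref{eq:ratio}, the risk is at most $C(n^{-1/2}+\delta)$.

For a common schedule, interpolate $S$ on $\lfloor(k-1)/d\rfloor$ equal cells and use $W=1\{g(\widetilde S)\le b\}$. Since $|g(\widetilde S)-g(\bS)|\le Ck^{-\alpha}$, Assumption \ref{ass:margin} gives $P(W\ne I)\le Ck^{-\alpha}$. The risk is then at most $C(n^{-1/2}+k^{-\alpha})$. \qed

\subsection{Upper bound in Theorem \ref{thm:obs}}

Assume that $k$ exceeds a constant, and take $c_*$ small enough that $B\asymp k/r$. Then $\delta=N^{-\alpha}\asymp(kk_n)^{-\alpha}$. Given $U$, the values $S(T_j)$ are independent and identically distributed, are at least $\min S$, and satisfy
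$$P\{S(T_j)\le\min S+x\mid U\}\ge f_-(x/L)^{1/\alpha}\ge\frac cN\Big(\frac x\delta\Big)^{1/(2\alpha)},\qquad\delta\le x\le L.$$
The same holds for $-S$. This is \eqref{eq:probe} at all the values $x=\Delta/3$ used in Appendix A.2. That argument, applied given $U$, shows that $E[W\mid U]\in[0,1]$ and $E|E[W\mid U]-I|\le C\delta$.

Let $\bar y(x)=E[y(T_1)\mid U,\,|T_1-t_0|=x]$, so that $|\bar y(x)-y(t_0)|\le Lx^\alpha$. Condition on $U$ and on all distances $|T_l-t_0|$. The mean of $Y_{[j]}$ is then $\bar y$ evaluated at the $j$th ordered block minimum of those distances. Lemma \ref{lem:order} with $X=|T_1-t_0|$ gives $E[\widetilde Y\mid U]=E[\bar y(V^*)\mid U]$, where $0\le V^*\le1$ and $P(V^*>x\mid U)\le C(Nx)^{-4}$. Hence
$$|E[\widetilde Y\mid U]-y(t_0)|\le L\,E[(V^*)^\alpha\mid U]\le C\delta.$$
Given $U$, the variables $\widetilde Y$ and $W$ are independent. The two sample means therefore have bias at most $C\delta$ for $a$ and $\pi$.

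Both $|W|$ and $|\widetilde YW|$ are at most $(\sum|c_j|)^3$. As $q=4$, this is at most $Cn^{1/8}$ for a small absolute constant $c_*$. The standard deviations are thus at most $Cn^{-3/8}$. This is at most $C\delta$, because $N\le kr\le n^{1/4}\log n$. Inequality \eqref{eq:ratio} completes the proof. \qed

\section{Proofs of the lower bounds}

\subsection{Two populations with the same distribution of principal strata}

In this appendix $N\ge k$ denotes a number of cells, to be chosen below. Fix a smooth function $\psi\ge0$ with compact support in $(0,1)$ and maximum one. For $\xi\in\{0,1\}^N$, define
$$s_\xi(t)=\varepsilon\sum_{i=1}^N\xi_i\,\psi\{2N(t-1/2)-(i-1)\},\qquad\varepsilon=\frac b4N^{-\alpha}.$$
The bumps occupy disjoint cells of $[1/2,1]$. Let $Z$ be uniform on $[b/2,3b/2]$ and independent of $\xi$. For the range, take $S(t)=-Z\psi(2t)+s_\xi(t)$. For the mean, take $S(t)=Z+s_\xi(t)$. Then $g(\bS)=Z+\Gamma$, where
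$$\Gamma=\varepsilon\max_i\xi_i\ \text{ for the range},\qquad
\Gamma=\frac{\varepsilon\int\psi}{2N}\sum_i\xi_i\ \text{ for the mean}.$$
The derivatives of $s_\xi$ of orders $d-1$ and $d$ are bounded by multiples of $bN^{d-1-\alpha}$ and $bN^{d-\alpha}$, so $\bS\in\mathcal H$ when $L\ge C_\alpha b$. Also $0\le\Gamma\le b/4$, and $g(\bS)$ has density at most $1/b$. Assumption \ref{ass:margin} therefore holds for any law of $\xi$.

Let $Q_0,Q_1$ be two laws for $\xi$, and let $F_0,F_1$ be the resulting distribution functions of $\Gamma$. Write $\mathcal W=\int|F_1-F_0|$ for their Wasserstein distance. Draw a fair binary label $H$ and then $\xi\sim Q_H$, independently of $Z$. Let $\sigma(z)\in\{-1,1\}$ be the sign of $(F_1-F_0)(b-z)$, taken to be $1$ at ties. Define two populations with $U=(Z,H,\xi)$, no shocks, and outcomes
$$Y_j(t)=Y^\pm=\tfrac12\pm\sigma(Z)(H-\tfrac12)\qquad\text{for all }j,t.$$
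They have the same law of $\bS$. Since $b-Z$ is uniform on $[-b/2,b/2]$,
\begin{equation}\label{eq:gap}
\theta^+-\theta^-=\frac{E|(F_1-F_0)(b-Z)|}{2E[I]}\ge\frac{\mathcal W}{2b}.
\end{equation}

Suppose that $Q_0$ and $Q_1$ are exchangeable, and that their marginals on $k$ coordinates are within total variation distance $\gamma$. In both populations the outcome $Y$ is a fair coin independent of $Z$. Given $(Z,Y)$, the vector $\xi$ has law $Q_0$ in one population and $Q_1$ in the other. Reveal $(Z,Y)$ for every unit. Each visit then reads at most one coordinate of $\xi$, and we may reveal more so that exactly $k$ distinct coordinates are read per unit.

Fix the external randomization of the design. Any specified sequence of readings determines the positions at which they were made. By exchangeability, its probability is the same as if the first $k$ coordinates of every unit had been read. Thus, under any adaptive design, the two laws of the data are within total variation distance $n\gamma$. We draw two conclusions.
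\begin{itemize}
\item[(a)] If $\gamma=0$, the populations are observationally equivalent. With independent uniform doses they satisfy Assumption \ref{ass:assign}, so $\omega_k\ge\mathcal W/(2b)$. In this case $Y$ is also independent of the observed doses and mediators.
\item[(b)] If $\gamma\le1/(2n)$, Le Cam's two-point inequality and \eqref{eq:gap} show that every design and estimator has risk at least $\mathcal W/(8b)$ in one of the populations.
\end{itemize}

\subsection{The range}

Let $1\le r\le k$, $\lambda_*=r/(4ek)$ and $N=\lceil64ekr\rceil$, so that $N\lambda_*\ge16r^2$. We claim that no polynomial $P$ of degree at most $r$ is within $1/4$ of $(1-\lambda)^N$ throughout $[0,\lambda_*]$. Such a polynomial would satisfy $P(0)-P(2/N)\ge1/2-e^{-2}>1/3$, and hence $\sup|P'|>N/6$. Markov's polynomial inequality gives instead
$$\sup|P'|\le\frac{2r^2}{\lambda_*}\sup|P|\le\frac{5r^2}{2\lambda_*}\le\frac{5N}{32}<\frac N6,$$
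where the suprema are over $[0,\lambda_*]$. This proves the claim.

By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu$ on $[0,\lambda_*]$ of norm one that annihilates these polynomials and satisfies $\int(1-\lambda)^Nd\nu\ge1/4$. Since $\nu$ annihilates constants, $2\nu^+$ and $2\nu^-$ are probability measures. Define $Q_0$ and $Q_1$ by drawing $\lambda$ from these two measures, respectively, and then drawing the $\xi_i$ as independent $\mathrm{Bernoulli}(\lambda)$ variables. Then $Q_0(\xi=0)-Q_1(\xi=0)\ge1/2$, so
$$\mathcal W\ge\varepsilon/2\ge c(kr)^{-\alpha}.$$

Given $\lambda$, a pattern $x\in\{0,1\}^k$ with $|x|$ ones has probability $\lambda^{|x|}(1-\lambda)^{k-|x|}$. Summed over patterns, the absolute coefficients of $\lambda^j$ total $\binom kj2^j$. The two mixing measures have equal moments up to order $r$, and their $j$th moments differ by at most $\lambda_*^j$. Hence
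$$\gamma\le\sum_{r<j\le k}\binom kj(2\lambda_*)^j\le\sum_{r<j\le k}\Big(\frac r{2j}\Big)^j\le2^{-r},$$
and $\gamma=0$ if $r=k$. Taking $r=k$ in (a) gives $\omega_k(\range)\ge ck^{-2\alpha}$. Taking $r=\min\{k,\lceil\log_2(2n)\rceil\}$ in (b) gives a risk of at least $c(kk_n)^{-\alpha}$. With uniform doses these populations belong to the class in Theorem \ref{thm:obs}, so its lower bound follows as well.

\subsection{The mean}

Let $N=2k+1$ and $A=\sum_i\xi_i-N/2$. For $0<\tau\le\pi$, define
$$Q_h(\xi)=2^{-N}\{1+(-1)^h\sin(\tau A)\},\qquad h=0,1.$$
These are exchangeable probability laws, because $A$ is symmetric under the uniform law. Under that law, the conditional expectation of $e^{\mathrm i\tau A}$ given $k$ coordinates has modulus $\cos^{k+1}(\tau/2)$. Therefore
$$\gamma\le\cos^{k+1}(\tau/2)\le e^{-k\tau^2/8},$$
and $\gamma=0$ if $\tau=\pi$. Also,
$$E_{Q_0}\sin(\tau A)-E_{Q_1}\sin(\tau A)=2E_{\mathrm{unif}}\sin^2(\tau A)=1-\cos^N\tau.$$
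Suppose that $k\tau^2\ge1$. If $\tau\ge\pi/2$, this difference is at least one because $N$ is odd. Otherwise it is at least $1-e^{-N\tau^2/2}\ge1/2$. The function $x\mapsto\sin(\tau x)$ is $\tau$-Lipschitz, so the two laws of $A$ are at Wasserstein distance at least $1/(2\tau)$. Rescaling to $\Gamma$ gives
$$\mathcal W\ge ck^{-\alpha-1}/\tau.$$
Taking $\tau=\pi$ in (a) gives $\omega_k(\mean)\ge ck^{-\alpha-1}$. Taking $\tau=\min\{\pi,\sqrt{8\log(2n)/k}\}$ in (b) gives a risk of at least $ck^{-\alpha}(kk_n)^{-1/2}$.

\subsection{Common schedules and the parametric term}

For a common schedule, take $N=2k$. At least $k$ of the open cells contain no scheduled dose. Let $Q_0$ be concentrated at $\xi=0$, and let $Q_1$ be concentrated at the indicator vector of those cells. The data are then the same function of $(Z,Y)$ in both populations, so the populations are observationally equivalent. For both functionals $\mathcal W\ge ck^{-\alpha}$, and \eqref{eq:gap} gives the required gap.

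Finally, take any of the laws of $\bS$ above, and let $Y_j(t)=Y$ for all $j$ and $t$, where $Y$ is independent of $\bS$ and Bernoulli with mean $1/2\pm1/(8\sqrt n)$. Under any design, the data are no more informative than the $n$ values of $Y$. By Pinsker's inequality, their two laws are within total variation distance $1/2$. The risk is therefore at least $cn^{-1/2}$. The larger of two lower bounds is at least half their sum, which completes the proofs of Theorems \ref{thm:width}--\ref{thm:obs}. \qed

\section{Other strata and contrasts}

For the stratum $\{g(\bS)>b\}$, assumed to have probability at least $p_0$, the upper bounds follow with $1-W$ in place of $W$. In Appendix C this stratum has probability at least $1/2$, and $E[Y^+-Y^-]=0$. The difference between the two numerators therefore only changes sign, and the lower bounds persist.

For a contrast between doses $t_0\ne t_1$, the upper bounds of Theorem \ref{thm:width} follow by subtraction. For the lower bounds, use the outcomes $Y_j(t)=tY^\pm$, which multiplies the gap \eqref{eq:gap} by $|t_1-t_0|$.

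For the range, $W=1$ exactly whenever $I=1$. The margin condition is thus used only on $\{\range(\bS)>b\}$, and the upper bounds hold at $b=0$ if $P(0<\range(\bS)\le u)\le Du$.

\end{document}
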